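\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\br}{\boldsymbol\rho}
\newcommand{\tg}{\boldsymbol\rho_{\bar n}}
\newcommand{\cS}{\mathcal S}
\newcommand{\sL}{\mathscr L}
\newcommand{\sD}{\mathscr D}
\newcommand{\sV}{\mathscr V}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\LARGE\bf On exponential stabilization of quantum angular momentum systems: a proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Amini and Mason on almost sure exponential feedback stabilization of a continuously measured $N$-level angular momentum system. The feedback is assumed to be $\mathcal C^1$ away from the target eigenstate, to vanish at that eigenstate and at no other, and to satisfy a variance inequality. A local Lyapunov condition is also assumed. These hypotheses follow from the original ones, and the bound on the Lyapunov exponent is the same. Instead of constructing controlled trajectories and applying the support theorem, we maximize two affine functions over a compact invariant set and conclude that the set contains the target. The rest of the proof uses the Markov property and the maximal inequality for supermartingales.
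\end{abstract}

\section{Introduction}
The conditional state of a continuously observed quantum system solves a stochastic master equation, which goes back to Belavkin~\cite{belavkin}; see~\cite{bouten} for an introduction. For an angular momentum system, the measurement alone selects an eigenstate at random, and feedback is used to impose a prescribed one. Globally stabilizing feedback laws were found by van Handel, Stockton and Mabuchi~\cite{vhsm} for two levels. For $N$ levels, Mirrahimi and van Handel~\cite{mvh} gave a switching law and Tsumura~\cite{tsumura} a continuous one.

In~\cite[Theorem~6.2]{lam}, Liang, Amini and Mason obtained general conditions for almost sure exponential convergence, together with a bound on the rate. The hard part of their proof is to show that every neighborhood of the target is reached. They pass to the deterministic control system given by the support theorem~\cite{sv}, follow the eigenvalues and kernels of its solutions to leave the boundary of the state space, and construct controls leading to the target. Dynkin's inequality and a decomposition into excursions then give convergence. The support theorem is also the basis of the later extensions~\cite{robust,ghz} and of the presentation in the recent review~\cite{review}. Cardona, Sarlette and Rouchon~\cite{csr} work with a global Lyapunov function instead, but for a different class of controls, which contain an additional noise.

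The contribution of this paper is a proof of that theorem which needs none of these steps. The states from which a given neighborhood of the target is least likely to be reached form a compact invariant set. It is therefore enough to show that every nonempty compact invariant set $A$ contains the target. Suppose that $A$ does not. An extremum of the mean of $J_z$ on $A$ is an eigenstate, so the feedback is active somewhere on $A$. Irreducibility of the angular momentum matrices then shows that the population of the target is positive somewhere on $A$. At its maximum, the variance inequality is violated. The argument treats all targets, all initial states and all detection efficiencies $\eta\in(0,1]$ at once.

Several ingredients are borrowed. Lemma~\ref{lem:max} and its proof are a special case of an argument of Buckdahn, Quincampoix, Rainer and Teichmann~\cite{bqrt}. The invariance of the set of minimizers is the classical minimum principle for excessive functions. Kernels and their $J_z$-invariant subspaces already occur in~\cite[Proposition~4.5]{lam}, along a single controlled trajectory. The local estimates are variants of standard ones~\cite{khasminskii,mao}, also used in~\cite{lam}. What we add is the reduction to invariant sets and the direct proof of Proposition~\ref{prop:inv}.

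The whole proof consists of Lemma~\ref{lem:max}, Proposition~\ref{prop:inv}, Lemma~\ref{lem:reach} and Theorem~\ref{thm:main}. Corollary~\ref{cor:lam} recovers the original statement, and Section~\ref{sec:design} applies the theorem to the explicit feedback laws of~\cite{lam}.

\paragraph{Notations}
We write $X^*$ for the adjoint of a matrix, $\Tr(X)$ for its trace, and $[X,Y]=XY-YX$. The letter $c$ stands for a positive constant whose value may change. Statements of~\cite{lam} are numbered as in the arXiv version of February 2019.

\section{System description}
Let $N\geq2$, $J=(N-1)/2$, and let $e_0,\dots,e_{2J}$ be an orthonormal basis of $\mathbb C^N$. The state space is $\cS=\{\rho\in\mathbb C^{N\times N}\,|\,\rho=\rho^*\geq0,\ \Tr(\rho)=1\}$, and the state evolves according to
\begin{equation}\label{sme}
d\rho_t=F(\rho_t)\,dt+\sqrt\eta\,G(\rho_t)\,dW_t,
\end{equation}
where
\begin{itemize}
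\item $W_t$ is a standard real Wiener process, and $\eta\in(0,1]$, $M>0$, $\omega\geq0$ are constants;
\item for a feedback law $u:\cS\to\mathbb R$, the coefficients are
\begin{align*}
F(\rho)&=-i[\omega J_z+u(\rho)J_y,\rho]+M\big(J_z\rho J_z-\tfrac12J_z^2\rho-\tfrac12\rho J_z^2\big),\\
G(\rho)&=\sqrt M\big(J_z\rho+\rho J_z-2\Tr(J_z\rho)\rho\big);
\end{align*}
\item $J_ze_k=(J-k)e_k$ and $J_ye_k=-ic_ke_{k-1}+ic_{k+1}e_{k+1}$, with $c_k=\frac12\sqrt{k(N-k)}$.
\end{itemize}
The eigenstates are $\br_k=e_ke_k^*$. We fix a target $\tg$, put $\kappa=\sqrt{\eta M}$, and define the following functions of $\rho$:
\begin{gather*}
p=\rho_{\bar n,\bar n},\qquad q=1-p,\qquad P=J-\bar n-\Tr(J_z\rho)=\sum_k(k-\bar n)\rho_{k,k},\\
\sV=\Tr(J_z^2\rho)-\Tr(J_z\rho)^2,\qquad \Theta_k=\Tr(i[J_y,\rho]\br_k).
\end{gather*}
Since $J_z$ has simple eigenvalues, its variance $\sV$ vanishes exactly at the eigenstates. Our hypotheses on the feedback are the following.
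\begin{itemize}
\item[\bf H0.] $u$ is $\mathcal C^1$ on $\cS\setminus\{\tg\}$, and $u(\tg)=0$.
\item[\bf H1.] $u(\br_k)\neq0$ for every $k\neq\bar n$.
\item[\bf H2.] $2\eta M\sV p>u\,\Theta_{\bar n}$ at every state where $P=0$ and $0<p<1$.
\end{itemize}
Hypothesis H1 appears in~\cite{robust}. It is necessary for global stabilization, since $\br_k$ is an equilibrium when $u(\br_k)=0$. Hypothesis H2 is empty for $\bar n\in\{0,2J\}$, because then $|P|\geq q$.

\section{Basic stochastic tools}
This section lists the standard facts on which the proof relies.

\paragraph{Stochastic stability}
The Bures distance to the target is $d_B(\rho,\tg)=(2-2\sqrt p)^{1/2}$, and $B_r$ is the open ball of radius $r$ around $\tg$ in $\cS$. The \emph{sample Lyapunov exponent} of a trajectory is $\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)$, with $\log0=-\infty$. The target is \emph{almost surely exponentially stable} if this exponent is a.s.\ negative for every initial state. A closed set $A$ is \emph{invariant} if every trajectory starting in $A$ a.s.\ remains in $A$. By continuity of paths, it suffices to check this at each fixed time.

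\paragraph{Solutions}
If $u\in\mathcal C^1(\cS,\mathbb R)$, then~\eqref{sme} has a unique solution, which stays in $\cS$ and is a Markov process~\cite[Section~3]{mvh}. The coefficients are then Lipschitz on $\cS$, so the usual Gr\"onwall estimate gives, for two solutions,
\begin{equation}\label{cont}
\EE\sup_{s\leq t}\|\rho_s-\rho'_s\|^2\leq c(t)\|\rho_0-\rho'_0\|^2 .
\end{equation}
Under H0, choose $u_r\in\mathcal C^1(\cS,\mathbb R)$ equal to $u$ outside $B_r$. The feedback $u_r$ determines the solution up to $\tau_r=\inf\{t\geq0\,|\,\rho_t\in B_r\}$. This defines $\rho_t$ for $t<\zeta:=\lim_{r\to0}\tau_r$, and we set $\rho_t=\tg$ for $t\geq\zeta$. In the setting of~\cite{lam}, one has $\zeta=\infty$ unless $\rho_0=\tg$; see Corollary~\ref{cor:lam}.

\paragraph{It\^o's formula}
For $f$ of class $\mathcal C^2$, we write $df(\rho_t)=\sL f(\rho_t)\,dt+\sD f(\rho_t)\,dW_t$. Here $\sL$ is the generator of~\eqref{sme} and $\sD$ is differentiation along $\sqrt\eta\,G$. Directly from~\eqref{sme},
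\begin{equation}\label{formulas}
\sL\rho_{k,k}=-u\,\Theta_k,\qquad \sD\rho_{k,k}=2\kappa(\bar n-k+P)\rho_{k,k},\qquad \sD P=-2\kappa\sV .
\end{equation}

\paragraph{Maximal inequality}
If $X$ is a nonnegative continuous local supermartingale and $b>0$, then
\begin{equation}\label{maxineq}
\PP(X_t\geq b\text{ for some }t)\leq\EE(X_0)/b;
\end{equation}
see~\cite[Chapter~II]{ry}. In particular, $X$ is a.s.\ bounded when $X_0$ is integrable. The same holds for a process defined only before $\zeta$: stop it at $\tau_r$ and let $r\to0$.

\section{Preliminary results}
We first describe what happens where an affine function is maximal on an invariant set. We then deduce that no such set can avoid the target.

\begin{lemma}\label{lem:max}
Assume H0. Let $A\subset\cS\setminus\{\tg\}$ be compact and invariant, and let $f$ be a real affine function whose maximum on $A$ is attained at $\rho_0$. Then
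\[
\sD f(\rho_0)=0\qquad\text{and}\qquad\sL f(\rho_0)\leq\tfrac12\sD^2f(\rho_0).
\]
\end{lemma}
\begin{proof}
Start the trajectory at $\rho_0$, and let $a_1,a_2,a_3$ be the values of $\sD f$, $\frac12\sD^2f$, $\sL f$ at $\rho_0$. The function $\sD f$ is a polynomial, and all integrands below are continuous and bounded on $A$. It\^o's formula and It\^o's isometry therefore give $\sD f(\rho_s)=a_1+2a_2W_s+o(\sqrt s)$ in $L^2$ as $s\to0$. Inserting this in It\^o's formula for $f$, and using $2\int_0^tW_s\,dW_s=W_t^2-t$, we get
\[
0\geq f(\rho_t)-f(\rho_0)=a_1W_t+a_2W_t^2+(a_3-a_2)t+o(t),
\]
with the remainder again in $L^2$. Divide by $\sqrt t$ and take the limit in law as $t\to0$. This gives $a_1W_1\leq0$ a.s., so $a_1=0$. Dividing by $t$ now gives $a_2W_1^2+a_3-a_2\leq0$ a.s. Since $W_1$ is arbitrarily close to $0$ with positive probability, $a_3\leq a_2$.
\end{proof}

\begin{proposition}\label{prop:inv}
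Under H0--H2, no nonempty compact subset of $\cS\setminus\{\tg\}$ is invariant.
\end{proposition}
\begin{proof}
Suppose that $A$ is such an invariant set, and let $U=\{\rho\in A\,|\,u(\rho)\neq0\}$.

\smallskip\noindent\textbf{Step 1:} \emph{$U$ is nonempty.} At a maximum point of $P$ on $A$, Lemma~\ref{lem:max} and~\eqref{formulas} give $\sV=0$. This point is an eigenstate other than $\tg$, so it lies in $U$ by H1.

\smallskip\noindent\textbf{Step 2:} \emph{$p$ does not vanish identically on $A$.} Let $Z=\bigcap_{\rho\in U}\ker\rho$, and take any $\psi\in Z$ and $\rho_0\in U$. Since $U$ is open in $A$, the trajectory from $\rho_0$ stays in $U$ for an a.s.\ positive time, during which $\rho_t\psi=0$. The martingale part and the drift of $\rho_t\psi$ must both vanish there. By continuity at $t=0$,
\[
G(\rho_0)\psi=0\qquad\text{and}\qquad F(\rho_0)\psi=0 .
\]
The first equation reads $\rho_0J_z\psi=0$. As $\rho_0$ and $\psi$ are arbitrary, $J_zZ\subset Z$. Thus $\rho_0$ annihilates $\psi$, $J_z\psi$ and $J_z^2\psi$, and the second equation reduces to $iu(\rho_0)\rho_0J_y\psi=0$. Hence $J_yZ\subset Z$.

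Being $J_z$-invariant, $Z$ is spanned by some of the $e_k$. Being $J_y$-invariant, it contains the neighbors $e_{k\pm1}$ of each of them, because $c_1,\dots,c_{2J}\neq0$. So $Z$ is $\{0\}$ or $\mathbb C^N$, and Step~1 excludes the latter. Some $\rho\in U$ therefore has $\rho e_{\bar n}\neq0$, which means $p(\rho)>0$ since $\rho\geq0$.

\smallskip\noindent\textbf{Step 3:} \emph{Contradiction.} Consider a maximum point of $p$ on $A$. There $0<p<1$, by Step~2 and because $\tg\notin A$. By~\eqref{formulas},
\[
\sL p=-u\,\Theta_{\bar n},\qquad \sD p=2\kappa Pp,\qquad \sD^2p=4\kappa^2(P^2-\sV)p .
\]
At this point Lemma~\ref{lem:max} gives first $P=0$, and then $u\,\Theta_{\bar n}\geq2\kappa^2\sV p$. This contradicts H2.
\end{proof}

\section{Exponential stabilization by continuous feedback}
We now prove the general theorem, and afterwards apply it to explicit feedback laws.

\subsection{Almost sure global exponential stabilization}

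\begin{lemma}\label{lem:reach}
Under H0--H2, $\tau_r<\infty$ a.s.\ for every $r>0$ and every initial state.
\end{lemma}
\begin{proof}
Use the feedback $u_r$, which does not change $\tau_r$, and let $h(\rho)=\PP_\rho(\tau_r<\infty)$, where the subscript indicates the initial state. The paths that visit $B_r$ form an open set for locally uniform convergence, so $h$ is lower semicontinuous by~\eqref{cont}. Its minimizers therefore form a nonempty compact set $A$. For $\rho\in A$, the Markov property gives
\[
\EE_\rho\, h(\rho_t)=\PP_\rho(\rho_s\in B_r\text{ for some }s\geq t)\leq h(\rho)=\min h .
\]
Thus $\rho_t\in A$ a.s., and $A$ is invariant. If $\min h<1$, then $A$ is disjoint from $B_r$, so it is also invariant for the feedback $u$. This contradicts Proposition~\ref{prop:inv}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume H0--H2. Let $V:\cS\to[0,\infty)$ be continuous, vanish exactly at $\tg$, and be $\mathcal C^2$ on $\cS\setminus\{\tg\}$. Suppose that, for some $C>0$,
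\[
\limsup_{\rho\to\tg}\frac{\sL V(\rho)}{V(\rho)}\leq-C,
\]
and set $g=\sD V/V$ and $K=\liminf_{\rho\to\tg}g^2(\rho)$. Then, for every $\rho_0\in\cS$,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log V(\rho_t)\leq-C-\frac K2\qquad a.s.
\end{equation}
If moreover $V\geq C_1d_B(\cdot,\tg)$ for some $C_1>0$, then $\tg$ is almost surely exponentially stable, with sample Lyapunov exponent at most $-C-K/2$.
\end{theorem}
\begin{proof}
We may assume $\rho_0\neq\tg$.

\smallskip\noindent\textbf{Step 1:} \emph{Convergence.} Take $b>0$ so small that $\sL V\leq0$ on $\{0<V\leq b\}$, and $r$ so small that $m_r:=\sup_{B_r}V<b$. By Lemma~\ref{lem:reach}, $\tau_r$ is finite, and $V(\rho_{\tau_r})\leq m_r$. The process $V(\rho_t)$, started at $\tau_r$ and stopped on reaching $b$, is a nonnegative local supermartingale before $\zeta$, and it is zero from $\zeta$ on. By~\eqref{maxineq},
\[
\PP\Big(\limsup_{t\to\infty}V(\rho_t)>b\Big)\leq\PP\big(V(\rho_t)\geq b\text{ for some }t\geq\tau_r\big)\leq\frac{m_r}b .
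\]
Letting $r\to0$ and then $b\to0$, we obtain $\rho_t\to\tg$ a.s.

\smallskip\noindent\textbf{Step 2:} \emph{Rate.} For $t<\zeta$, put $Y_t=\int_0^tg(\rho_s)\,dW_s$, and fix $\varepsilon\in(0,1)$. The positive local martingale $\exp(\varepsilon Y_t-\frac{\varepsilon^2}2\langle Y\rangle_t)$ is a.s.\ bounded by~\eqref{maxineq}. Hence $Y_t\leq R+\frac\varepsilon2\langle Y\rangle_t$ for an a.s.\ finite random variable $R$. It\^o's formula gives, for $t<\zeta$,
\begin{align*}
\log\frac{V(\rho_t)}{V(\rho_0)}&=Y_t+\int_0^t\Big(\frac{\sL V}V-\frac{g^2}2\Big)(\rho_s)\,ds\\
&\leq R+\int_0^t\Big(\frac{\sL V}V-(1-\varepsilon)\frac{g^2}2\Big)(\rho_s)\,ds .
\end{align*}
On $\{\zeta=\infty\}$, Step~1 shows that the last integrand has upper limit at most $-C-(1-\varepsilon)K/2$ as $s\to\infty$. Dividing by $t$ and letting $t\to\infty$, then $\varepsilon\to0$, gives~\eqref{rate}. On $\{\zeta<\infty\}$, the left-hand side of~\eqref{rate} is $-\infty$. The last assertion follows from~\eqref{rate}.
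\end{proof}

It remains to check that the original hypotheses imply ours. We use the bounds
\begin{equation}\label{bounds}
|P|\leq2Jq,\qquad|\Theta_k|\leq c\sqrt q .
\end{equation}
The second holds because $\Theta_k$ is a linear combination of off-diagonal entries, and $|\rho_{j,k}|^2\leq\rho_{j,j}\rho_{k,k}\leq q$ for $j\neq k$. Let $\widehat F=F-\frac\eta2(DG)G$ be the Stratonovich drift, where $DG$ is the differential of $G$.

\begin{corollary}[{\cite[Theorem~6.2]{lam}}]\label{cor:lam}
Suppose that
\begin{itemize}
\item[(a)] $u$ is $\mathcal C^1$ on $\cS\setminus\{\tg\}$ and $|u|\leq c\sqrt q$;
\item[(b)] from every state with $p=0$, there is a solution of $\dot\rho=\widehat F(\rho)+\sqrt\eta\,G(\rho)v(t)$, with $v$ piecewise constant, along which $u\neq0$ for all small $t>0$;
\item[(c)] $2\eta M\sV p>u\,\Theta_{\bar n}$ on $\{P=0\}\setminus\{\tg\}$;
\item[(d)] $V$ is continuous on $\cS$ and $\mathcal C^2$ on $\cS\setminus\{\tg\}$, and there are $C,C_1,C_2>0$ with $C_1d_B(\cdot,\tg)\leq V\leq C_2d_B(\cdot,\tg)$ and $\limsup_{\rho\to\tg}\sL V/V=-C$.
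\end{itemize}
Then $\tg$ is almost surely exponentially stable, with sample Lyapunov exponent at most $-C-K/2$, where $K$ is as in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Clearly (a) implies H0 and (c) implies H2. If $u(\br_k)=0$ for some $k\neq\bar n$, then $F$, $G$ and $\widehat F$ vanish at $\br_k$. They are Lipschitz near $\br_k$, so every controlled solution from $\br_k$ is constant, contrary to (b). Thus H1 holds and Theorem~\ref{thm:main} applies.

Our convention at the target has no effect here. By (a), \eqref{formulas} and~\eqref{bounds}, we have $|\sL q|+|\sD q|\leq cq$. Along any solution of~\eqref{sme}, $q(\rho_t)$ therefore solves a homogeneous linear equation with bounded coefficients, and equals $q(\rho_0)$ times a stochastic exponential. So the target is neither reached in finite time nor left.
\end{proof}

\begin{remark}
The bound in (a) is printed without the absolute value in~\cite[Lemma~4.2]{lam}, but is used with it. Theorem~\ref{thm:main} needs neither form. Also, (c) read literally cannot hold for $0<\bar n<2J$, since both sides vanish at $\frac12(\br_{\bar n-1}+\br_{\bar n+1})$, where $P=0$. Hypothesis H2 omits the states with $p=0$, and it can be satisfied for every target, as the examples below show.
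\end{remark}

\subsection{Feedback controller design}\label{sec:design}
This subsection is an application and plays no part in the proof above. It gives two situations in which the function $V$ can be written down.

\begin{corollary}\label{cor:design}
Assume H0--H2 and one of the following conditions:
\begin{itemize}
\item[(i)] $\bar n\in\{0,2J\}$ and $\limsup_{\rho\to\tg}u\,\Theta_{\bar n}/q\leq0$;
\item[(ii)] $u=o(\sqrt q)$ as $\rho\to\tg$.
\end{itemize}
Then, for every $\rho_0\in\cS$, the sample Lyapunov exponent is a.s.\ at most $-\eta M$.
\end{corollary}
\begin{proof}
Note that $d_B^2(\cdot,\tg)\leq2q$. In case (i), take $V=\sqrt q$ as in~\cite{lam}. Then
\[
g=-\frac{\kappa Pp}q,\qquad\frac{\sL V}V=\frac{u\,\Theta_{\bar n}}{2q}-\frac{g^2}2 .
\]
Since $|P|\geq q$, Theorem~\ref{thm:main} applies with $C=\kappa^2/2$ and $K\geq\kappa^2$.

In case (ii), fix $\theta,\varepsilon\in(0,1)$ and set
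\[
x_k=\rho_{k,k}+\varepsilon q\quad(k\neq\bar n),\qquad V=\sum_{k\neq\bar n}x_k^\theta\geq q^\theta .
\]
This function is smooth away from $\tg$. Below, $c$ does not depend on $\theta$ or $\varepsilon$. By~\eqref{formulas}, \eqref{bounds} and (ii), in a small enough neighborhood of $\tg$ we have
\[
|\sL x_k|\leq\varepsilon q,\qquad|\sD x_k-2\kappa(\bar n-k)x_k|\leq c\,\varepsilon q .
\]
The second bound gives $(\sD x_k)^2\geq4\kappa^2x_k^2-c\,\varepsilon qx_k$, and so
\[
\sL(x_k^\theta)=\theta x_k^{\theta-1}\sL x_k-\tfrac12\theta(1-\theta)x_k^{\theta-2}(\sD x_k)^2
\leq-2\kappa^2\theta(1-\theta)x_k^\theta+c\,\varepsilon q\,x_k^{\theta-1}.
\]
Since $x_k\geq\varepsilon q$, we have $\varepsilon q\,x_k^{\theta-1}\leq(\varepsilon q)^\theta\leq\varepsilon^\theta V$. For small $\varepsilon$, Theorem~\ref{thm:main} thus applies with $C=2\kappa^2\theta(1-\theta)-c\,\varepsilon^\theta$. By~\eqref{rate}, the sample Lyapunov exponent is at most $-C/(2\theta)$. Let $\varepsilon\to0$ and then $\theta\to0$.
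\end{proof}

Let $\alpha>0$, $\beta>1/2$ and $\gamma\geq0$. The two feedback laws proposed in~\cite{lam} are covered as follows.
\begin{itemize}
\item For $\bar n\in\{0,2J\}$, the law $u=\alpha q^\beta-\gamma\Theta_{\bar n}$ satisfies H0 and H2, and $u(\br_k)=\alpha$ for $k\neq\bar n$. Condition (i) holds because $u\,\Theta_{\bar n}\leq c\,q^{\beta+1/2}$.
\item For any $\bar n$, let $u=\alpha P^\beta$, with $\beta$ such that this formula defines a real $\mathcal C^1$ function on $\cS\setminus\{\tg\}$. Any positive integer $\beta$ will do. Then $u(\br_k)=\alpha(k-\bar n)^\beta\neq0$ for $k\neq\bar n$. Hypothesis H2 holds because $u=0$ where $P=0$, while $\sV p>0$ where $0<p<1$. Condition (ii) follows from~\eqref{bounds}.
\end{itemize}
For the second law, \cite[Theorem~6.4]{lam} assumes $\rho_0>0$ and gives the bound $-\eta M/2$ when $0<\bar n<2J$. Corollary~\ref{cor:design} gives $-\eta M$, and includes singular initial states.

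\section{Conclusion and perspectives}
Under H0--H2, the global part of the stabilization theorem of~\cite{lam} reduces to one fact: every nonempty compact invariant set contains the target. This fact follows from the irreducibility of $J_y$ and $J_z$ and from the local conditions at two maximum points. Given the Lyapunov function, convergence and its rate each follow from one use of the maximal inequality.

We have not determined whether H2 can be dropped for intermediate targets. Nor does the argument apply as it stands to the coupled system of~\cite{robust}, where the initial state is unknown. That system has equilibria other than the target, so an analogue of Proposition~\ref{prop:inv} would have to be combined with a proof that they are repelling.

\end{document}
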